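# Minimum Cost Seed Selection for Competitive Influence Maximization without a Lower Bound on Marginal Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum cost seed selection asks for the cheapest set of users whose expected influence reaches a threshold $\mu$ in a network of $n$ users where competitors are also spreading. The known approximation ratios grow without bound as the smallest greedy marginal gain, or the permitted shortfall, tends to zero. In this paper, a warm-started greedy algorithm whose ratio stays bounded is proposed for the competitive independent cascade model. Let $\Delta\ge2$ bound the expected number of users reachable from one user. For any costs and any $\xi\in(0,1]$, with high probability and in time polynomial in $n$ and $1/\xi$, the algorithm attains influence $\mu-\xi$. It pays at most $\ln\Gamma+O(\log\Delta)$ times the optimum, plus the cost of one neighbor of the competitors. Here $\Gamma$ is a cost-weighted reach of the optimal seeds and the competitors' neighbors. Without competitors, the ratio is $O(\log\Delta)$ for arbitrary costs. With competitors and uniform costs, the ratio is $O(\log\Delta)$ with no shortfall, in time polynomial in $n$ and $1/(n-\mu)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios are optimal up to a constant factor, and $O(\log\Delta)$ is impossible when competitors and arbitrary costs occur together.**

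***Index Terms*—Competitive influence maximization, correlation inequalities, minimum cost seed selection, submodular cover.**

## I. Introduction

Competitive Influence Maximization (CIM) concerns a campaign that spreads by word of mouth [1] while rival campaigns spread through the same network. In its minimum cost version [2], each user has a price, and the goal is to buy a cheapest seed set $Q$ whose expected influence $\sigma(Q)$ is at least $\mu$. The problem contains set cover, and even evaluating $\sigma$ is #P-hard.

Hong, Qian and Tang [3] analyze a greedy algorithm, CRIEG, that works with sampled estimates. Suppose that marginal gains are estimated with relative error $\eta$, and let $Q^\circ$ be optimal for the higher threshold $\mu/(1-\eta)$. Suppose also that $Q^\circ$ and every greedy step gain at least $\epsilon$ per unit of cost. Their main theorem gives $\sigma(Q)\ge\mu/(1+\eta)$ and, up to the cost of one seed,

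$$c(Q)\le\left(\frac{1+\eta}{1-\eta}\ln_+\frac{\min\{\sigma(Q^\circ),\sigma(Q)\}}{\epsilon\, c(Q^\circ)}+1\right)c(Q^\circ),\tag{1}$$

where $\ln_+z=\ln\max\{1,z\}$.

The parameter $\epsilon$ can be arbitrarily small, because a user who is almost surely reached already has almost no marginal gain. Other analyses [4]–[8] replace it by a different small quantity. For deterministic set cover, in contrast, the ratio is $1+\ln\Delta$ for sets of size at most $\Delta$, whatever the costs [9]. Submodularity alone cannot give such a bound for real-valued functions, since rescaling a function changes $\Delta$ but not the problem.

In this paper, the independence of the edges is used to remove $\epsilon$. The proposed Warm-Started Greedy (WSG) algorithm first builds a cheap starting set by working with logarithms of failure probabilities. The greedy phase then passes through only a short range of gain-to-cost ratios.

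The contributions are as follows. Here $\mathrm{OPT}$ is the optimum for the threshold $\mu$ itself, and $\Delta\ge2$ bounds the expected reach of a node. The set $N$ consists of the competitors' out-neighbors, and $\Gamma\le\Delta(1+c(N)/\mathrm{OPT})$ is defined in Section III.

1) For any costs, competitors and threshold, and any $\xi\in(0,1]$, WSG finds with high probability, in time polynomial in $n$ and $1/\xi$, a set with $\sigma(Q)\ge\mu-\xi$ and
$$c(Q)\le(\ln\Gamma+16\ln M+85)\,\mathrm{OPT}+\max_{w\in N}c(w),$$
where $M=\min\{\Delta,\max\{2,\ln(n/\xi)\}\}$. No lower bound on marginal gains is assumed. For $\mu<n$, one further seed removes the shortfall, in time polynomial in $n$ and $1/(n-\mu)$.
2) The ratio is $O(\log\Delta)$ for arbitrary costs without competitors, and for uniform costs with arbitrary competitors. On a family of networks without competitors where the greedy algorithm has ratio $\Omega(\log n)$ even with exact evaluation, WSG has ratio $O(\log\log n)$.
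3) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the order $\log\Delta$ is optimal, and with both a competitor and arbitrary costs a ratio of $\Delta^{\Omega(1)}$ is unavoidable. Thus $\Gamma$ cannot be replaced by $\Delta$ in general.

The improvement concerns solution quality. The running time is a polynomial of high degree, the constants are not optimized, and no experiments are reported.

Section II discusses earlier work, and Section III fixes the model. Section IV describes WSG, which is analyzed in Section V. Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

Zhu, Li and Zhang [2] studied this problem under the competitive independent cascade model and proved the exact-evaluation form of Eq. (1). Hong et al. [3] extended it to sampled estimates. Their sample bound uses the claim that every new seed gains at least $1$. That claim fails for a single edge of probability $1-\beta$ whose tail is a seed, since the head then gains $\beta$. A separate sample bound is therefore proved below.

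The other relevant guarantees come from submodular cover. Wolsey's bounds [4] for real-valued functions involve the smallest gain or residual met by the greedy algorithm, and the approximate-oracle bounds of Crawford et al. [8] involve the smallest gain. Goyal et al. [5] obtain the ratio $1+\ln(\mu/\xi)$ with shortfall $\xi$, and Han et al. [7] nearly match it by sampling. For uniform costs and no shortfall, Zhang et al. [6] and Han et al. [7] obtain about $\ln(n\mu/(n-\mu))$. Kuhnle et al. [10] either assume that a gain of $1$ is always available or accept a shortfall of order $\mathrm{OPT}$. These analyses cover the easy regime: if the costs are uniform and $\mu\le(1-\Omega(1))n$, a constant gain is always available, and [4] already gives $O(\log\Delta)$. They do not give this ratio for widely varying costs or for thresholds near $n$. The recent nearly linear time algorithms [11], [12] concern the speed of cardinality-constrained maximization.

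Several ingredients of WSG are borrowed. The correlation inequalities are due to Harris [13] and to van den Berg and Kahn [14], with the directed case in [15]. Logarithms of failure probabilities have been used in the design of three-level overlay networks [16], and a similar submodular cover of flow values appears in source location [17]. The subroutines adapt farthest-first selection [18], reverse greedy [19], and multiplicative weights [20] with an approximate oracle [21]. The main new steps are the warm start at a guessed price (Lemmas 2 and 7) and the exchange inequality that controls the pruning (Lemmas 4 and 5).

## III. Problem Definition and Notations

The input is a directed graph $G(V,E)$ with $n\ge2$ nodes, positive edge probabilities, costs $c(v)>0$, competitors $I_1,\dots,I_k\subseteq V$ with $k\ge0$, and a threshold $\mu\in(0,n]$. Let $H=\bigcup_jI_j$. A sample graph $g$ keeps each edge independently with its probability, and the kept edges are called *live*.

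For $u\notin H$, the share $x_u(T)$ of a seed set $T$ is determined by distances in $g$. It is $1$ if $T$ is strictly closer to $u$ than $H$ is. It is $1/(1+j)$ if the two distances are finite and equal and $j$ competitors attain them. Otherwise it is $0$. As in [3, Theorem 1], the influence is

$$\sigma(T)=|T\cap H|+\sum_{u\notin H}\mathbb E\,x_u(T).\tag{2}$$

Since $x_u(T)=\max_{v\in T}x_u(\{v\})$, the function $\sigma$ is monotone and submodular, with $\sigma(\emptyset)=0$ and $\sigma(V)=n$. Edges entering $H$ do not affect $\sigma$, and they are deleted.

Let $Q^*$ be a cheapest set with $\sigma(Q^*)\ge\mu$, and let $\mathrm{OPT}=c(Q^*)$. Write $T+v=T\cup\{v\}$ and $\sigma(X\mid T)=\sigma(X\cup T)-\sigma(T)$. The *density* of $v$ at $T$ is $\sigma(v\mid T)/c(v)$. Let $\rho=c_{\max}/c_{\min}$ be the ratio of the extreme costs.

Write $X\leadsto Y$ if $g$ has a path, possibly of length zero, from some node of $X$ to some node of $Y$. Let

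$$f(X,Y)=\Pr\{X\not\leadsto Y\},\qquad p(v,u)=\Pr\{v\leadsto u\},\qquad r(v)=\sum_u p(v,u).$$

The number $r(v)$ is the *reach* of $v$, and $\sigma(\{v\})\le r(v)$. Throughout, $\Delta\in\{2,\dots,n+1\}$ is an upper bound on all reaches. Section V-B shows how to compute one within an additive $3$.

Let $N$ be the set of heads of edges leaving $H$. Let $c_N$ be the largest cost in $N$, with $c_N=0$ if $N=\emptyset$. For $w\in N$, let $\mathcal E_w$ be the event that some edge from $H$ to $w$ is live, and let $q_w=\Pr\{\mathcal E_w\}$.

**Definition 1** *For $w\in N$, let $o(w)$ be the expected number of nodes reachable from both $w$ and $Q^*$, conditioned on $\mathcal E_w$. The cost-weighted reach is*

$$\Gamma=\frac1{\mathrm{OPT}}\Big(\sum_{s\in Q^*}c(s)r(s)+\sum_{w\in N}c(w)o(w)\Big).$$

A neighbor of the competitors thus counts only to the extent that its cascade overlaps that of $Q^*$. No path from $w$ uses an edge leaving $H$, so $o(w)\le r(w)$ and

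$$1\le\Gamma\le\Delta\,(1+c(N)/\mathrm{OPT}).\tag{3}$$

For a shortfall $\xi\in(0,1]$, set

$$L=\max\{2,\ln(n/\xi)\},\quad M=\min\{\Delta,L\},\quad K=131M^4,\quad \tau=\frac1{32\Delta},\quad\zeta=\frac{\xi^2}{128n^2}.$$

## IV. The Proposed Approach

Roughly, the greedy algorithm pays $\mathrm{OPT}$ times the logarithm of the ratio between its first and last densities. WSG rescales the costs so that the last density is at least a constant. It then seeks a cheap starting set that leaves a typical optimal seed $s$ unreached with probability about $c(s)$ at most. The densities of the optimal seeds then start near $\Gamma$.

### A. Failure Probabilities

For a fixed set $F$ of forced seeds, specified below, define

$$a_v(T)=f(H\cup F\cup T,\{v\}),\qquad \ell_v(T)=\ln_+\frac{a_v(T)}{c(v)}.$$

Both are nonincreasing in $T$. They are called the *failure probability* and the *excess* of $v$.

**Lemma 1** *For all $u\in V$ and $T,X\subseteq V$,*

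$$a_u(T\cup X)\ge a_u(T)\,f(X,\{u\}),\tag{4}$$

$$a_u(T)-a_u(T\cup X)\le\sum_{v\in X}p(v,u)\,a_v(T),\tag{5}$$

*and, if $a_u(T)>0$,*

$$\frac{a_u(T\cup X)}{a_u(T)}\ge\prod_{v\in X}\frac{a_u(T+v)}{a_u(T)}.\tag{6}$$

**Proof** Harris' inequality [13] states that, under a product measure, two decreasing events are positively correlated, while an increasing and a decreasing event are negatively correlated. Eq. (4) follows at once. If $X$ reaches $u$ and $H\cup F\cup T$ does not, then some $v\in X$ reaches $u$ and is not reached by $H\cup F\cup T$. Harris' inequality and a union bound give Eq. (5).

Eq. (6) follows, by adding the nodes of $X$ one at a time, from

$$\phi(X)\phi(Y)\le\phi(X\cup Y)\phi(X\cap Y),\qquad\text{where }\phi(X)=f(X,\{u\}).$$

This inequality is from [14], [15], and their induction on $|V|$ is recalled for completeness. Assume $u\notin X\cup Y$, since otherwise the left side is zero. If $Z=X\cap Y$ is empty, Harris' inequality applies.

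Otherwise, let $\phi'$ be the same function in $G-Z$, and let $\pi$ be the law of the set of nodes outside $Z$ that receive a live edge from $Z$. Then $\pi$ is a product measure, and $\phi(W)=\sum_A\pi(A)\phi'((W\setminus Z)\cup A)$ for every $W\supseteq Z$. By induction and monotonicity,

$$\phi'((X\setminus Z)\cup A)\,\phi'((Y\setminus Z)\cup A')\le\phi'\big(((X\cup Y)\setminus Z)\cup A\cup A'\big)\,\phi'(A\cap A').$$

Multiply by $\pi(A)\pi(A')=\pi(A\cup A')\pi(A\cap A')$. The four functions theorem [22] states that nonnegative set functions with $f_1(A)f_2(A')\le f_3(A\cup A')f_4(A\cap A')$ for all $A,A'$ satisfy $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$. This gives the claim. □

### B. The WSG Algorithm

WSG draws $R=\lceil2n^3/\zeta^2\rceil$ sample graphs once. Let $\hat\sigma$ be the sample average corresponding to Eq. (2). Let $\hat f(X,Y)$ be the sample frequency of $X\not\leadsto Y$, plus $\zeta/2$. The estimates $\hat a$ and $\hat\ell$ are obtained by using $\hat f$ in place of $f$.

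**Algorithm 1: WSG**

**Input:** $G$, costs, competitors, $\mu$, $\xi$, $\Delta$. **Output:** a seed set $Q$.

1. Enumerate all *guesses* $(B_0,\lambda,U)$ with
   - $B_0=2^ic(v)$, where $v\in V$ and $0\le i\le\lceil\log_2n\rceil+1$;
   - $\lambda=2^j\xi/B_0$, where $0\le j\le\log_2(4n/\xi)$;
   - $U=V$ or $U=\{v:c(v)\le B_0\}\cup N$.
2. For each guess, do the following.
   - Multiply all costs by $\lambda$, and put $B=\lambda B_0\ge\xi$.
   - Put $F=\{v:c(v)\le B/n\}\cup\{v\in H\cap U:c(v)<1\}\cup\{w\in N:c(w)<q_w/2\}$.
   - Put $P=\{v\notin F:c(v)\le B\}$.
   - If $\Delta\le L$, build $T\subseteq P$ by *Dominate* and then *Prune*. Otherwise put $T=\emptyset$.
   - For each set $Z$ produced by *LogCover*$(T)$, run *Complete*$(F\cup Z,U)$.
3. Run *Complete*$(\emptyset,V)$.
4. Return the recorded set of least original cost.

The four subroutines are as follows.

*Dominate.* Start from $T=\emptyset$. While some $v\in P$ has $\hat a_v(T)>4c(v)$, add to $T$ a node of $P$ maximizing $\hat a_v(T)/c(v)$.

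*Prune.* First partition $P$ into *clusters*. Start from singletons, and merge two clusters $X,Y$ whenever both $\hat f(X,Y)\le2\tau$ and $\hat f(Y,X)\le2\tau$. A *swap* chooses a cluster $X$ and a set $X'\subseteq X$ with $c(X')<c(T\cap X)/2$, and replaces $T$ by $T'=(T\setminus X)\cup X'$. Its *saving* is $c(T)-c(T')$, and its *damage* is $\sum_{v\in T\cap X}\hat a_v(T')$. While $c(T)>4B$, perform a swap with the least ratio of damage to saving.

*LogCover.* If $P=\emptyset$, output $\emptyset$. Otherwise let $\theta=(L+1)^{-2}$, give each $v\in P$ weight $1$, and repeat the following $J=\lceil\theta^{-1}\ln n\rceil$ times.

- Let $\pi$ be the normalized weight vector, and put $Z=T$.
- While $c(Z\setminus T)<B\ln K$ and $Z\ne P$, add the node of $P\setminus Z$ that most decreases $\sum_v\pi_v\hat\ell_v(Z)$ per unit of cost.
- Output $Z$, and multiply the weight of each $v$ by $\exp\big(\theta(\hat\ell_v(Z)-\hat\ell_v(T)/K)\big)$.

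*Complete*$(Q,U)$. While $\hat\sigma(Q)<\mu-3\xi/4$ and $U\not\subseteq Q$, add the node of $U\setminus Q$ of largest estimated density. Record $Q$ if $\hat\sigma(Q)\ge\mu-3\xi/4$.

Step 3 produces a prefix of the sequence chosen by the greedy rule of CRIEG. Hence WSG never pays more than that rule does with the same estimator and tie-breaking.

## V. Theoretical Studies

The guarantee is first derived for accurate estimates. The samples are then shown to be accurate with high probability.

### A. Approximation Guarantee

Throughout this subsection, assume that for all $T,X,Y\subseteq V$,

$$|\hat\sigma(T)-\sigma(T)|\le\zeta,\qquad0\le\hat f(X,Y)-f(X,Y)\le\zeta.\tag{7}$$

The proofs of Lemmas 2–7 are in the Appendix. The first lemma supplies a price that takes the place of $\epsilon$.

**Lemma 2** *Some enumerated $B_0$ lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. For this $B_0$ and either choice of $U$, there is an enumerated $\lambda$ for which the following hold in the rescaled costs.*

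1. *$c(F)\le2B$.*
2. *There is a set $S$ with $Q^*\setminus F\subseteq S\subseteq P$, $c(S)\le B$, and $a_v(S)\le c(v)$ for all $v\in P$.*
3. *Whenever $\sigma(T)\le\mu-\xi/2$, some node of $U$ has density at least $1/4$ at $T$.*

In Lemmas 3–7, such a guess and such a set $S$ are fixed, and all costs, including $\mathrm{OPT}$, are rescaled. This changes neither $\Gamma$ nor $\rho$. Note that

$$\zeta\le\xi/n\le B/n<c(v)\quad\text{for all }v\notin F.\tag{8}$$

*Dominate* makes all failure probabilities in $P$ small, but may overspend by a factor of order $\Delta$.

**Lemma 3** *Dominate returns $T$ with $c(T)\le2\Delta B$ and $a_v(T)\le4c(v)$ for all $v\in P$.*

The next lemma bounds the effect of copying $S$ inside one cluster. Its large constant $\Lambda$ multiplies only the fixed quantity $c(v)$. The failure probabilities, which change during pruning, have a coefficient linear in $\Delta$.

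**Lemma 4** *Every cluster has at most $2\Delta$ nodes. Let $\Lambda=2\tau^{-2\Delta}$. For any $T\subseteq P$, any cluster $X$ and any $v\in X$, the set $T'=(T\setminus X)\cup(S\cap X)$ satisfies*

$$a_v(T')\le\Lambda c(v)+64\Delta\sum_{s\in S}p(s,v)\,a_s(T).$$

Pruning may therefore inflate the failure probabilities greatly, but on average by a factor that depends on $\Delta$ alone.

**Lemma 5** *The set $T$ passed to LogCover satisfies $c(T)\le4B$ and $\sum_{s\in S}c(s)\ell_s(T)\le KB$.*

By Eq. (6), the excess itself can be reduced geometrically. Undoing the inflation thus costs only its double logarithm.

**Lemma 6** *Some set $Z$ output by LogCover satisfies $c(Z)\le(5+\ln K)B$ and $\sum_{s\in S}c(s)\ell_s(Z)\le6B$.*

**Lemma 7** *For this $Z$, Complete$(F\cup Z,U)$ records a set. The nodes it adds, other than the last, cost at most $(\ln(4\Gamma)+4)\mathrm{OPT}+7B$ in total. If $U=V$, the same holds with $3\Delta^2\rho$ in place of $\Gamma$.*

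Define $\alpha(z)=\ln z+16\ln M+85$.

**Theorem 1** *If Eq. (7) holds, WSG returns $Q$ with $\sigma(Q)\ge\mu-\xi$ and*

$$c(Q)\le\min\big\{\alpha(\Gamma)\,\mathrm{OPT}+c_N,\ \ \alpha(3\Delta^2\rho)\,\mathrm{OPT}+c_{\max}\big\}.\tag{9}$$

**Proof** Every recorded set has influence at least $\mu-3\xi/4-\zeta\ge\mu-\xi$. For $U=\{v:c(v)\le B_0\}\cup N$, the last node added has rescaled cost at most $B+c_N$. By Lemmas 2, 6 and 7, some recorded set costs at most

$$(15+\ln K)B+(\ln(4\Gamma)+4)\mathrm{OPT}+c_N.$$

Now $B\le4\,\mathrm{OPT}$, $\ln K=\ln131+4\ln M$, and $4(15+\ln131)+\ln4+4<85$. This gives the first bound. The choice $U=V$ gives the second in the same way. Both bounds are invariant under rescaling. □

### B. Estimation Error

**Lemma 8** *Eq. (7) holds with probability at least $1-e^{-n}$.*

**Proof** There are $2^n$ averages of variables in $[0,n]$, each to be accurate within $\zeta$. There are $4^n$ frequencies, each to be accurate within $\zeta/2$. By Hoeffding's inequality and $n\ge2$, each fails with probability at most $2\exp(-2R\zeta^2/n^2)\le2e^{-4n}$. The total is at most $4^{n+1}e^{-4n}\le e^{-n}$. □

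On this event, the sampled reaches $\hat r(v)\in[1,n]$ are within $1$ of the true ones. So $\Delta=\lceil\max_v\hat r(v)\rceil+1$ is a valid choice, and it is at most $\max_vr(v)+3$.

The main result follows. Arithmetic operations, logarithms and exponentials are counted at unit cost.

**Theorem 2** *For any costs and competitors, each of the following holds with probability at least $1-e^{-n}$.*

1. *For $\mu\in(0,n]$ and $\xi\in(0,1]$, WSG runs in time polynomial in $n$ and $1/\xi$, and returns $Q$ satisfying $\sigma(Q)\ge\mu-\xi$ and Eq. (9).*
2. *For $\mu\in(0,n)$, run WSG with $\xi=(n-\mu)/(2n)$, and add a node $v$ maximizing $\hat\sigma(Q+v)$. The resulting set $Q'$ is found in time polynomial in $n$ and $1/(n-\mu)$, and*
$$\sigma(Q')\ge\mu,\qquad c(Q')\le\alpha\big(\min\{\Gamma,3\Delta^2\rho\}\big)\,\mathrm{OPT}+2c_{\max}.$$

**Proof** Assume Eq. (7). Only the running time remains to be checked in part 1. The numbers of samples, guesses and *LogCover* rounds are polynomial. Each swap saves more than $B/(2n)$ and $c(P)\le nB$, so *Prune* makes at most $2n^2$ swaps. The proof of the cluster size bound in Lemma 4 is valid for every guess. Hence there are at most $n4^\Delta$ possible swaps at each step, which is polynomial because *Prune* runs only when $\Delta\le L$.

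For part 2, suppose that $\sigma(Q)<\mu$. Submodularity gives $\sum_v\sigma(v\mid Q)\ge n-\mu$, so some node gains at least $2\xi$. The selected node gains at least $2\xi-2\zeta\ge\xi$. □

**Corollary 1** *The following hold with the probability and running times of Theorem 2.*

1. *Without competitors, for arbitrary costs and shortfall $\xi$, the ratio is at most $\ln\Delta+16\ln\min\{\Delta,L\}+85$, with no additive term.*
2. *With arbitrary competitors, uniform costs and $\mu<n$, the ratio is at most $18\ln\Delta+89$, with no shortfall and no additive term.*
3. *With arbitrary competitors and costs satisfying $c(N)\le\Delta^{O(1)}\mathrm{OPT}$, the cost is at most $O(\log\Delta)\,\mathrm{OPT}+c_N$, with shortfall $\xi$.*

**Proof** Parts 1 and 3 follow from Eq. (3). In part 2, $\rho=1$ and $c_{\max}\le\mathrm{OPT}$. □

## VI. Lower Bounds

### A. The Greedy Algorithm

The new guarantee cannot be obtained by a better analysis of the algorithms in [2], [3].

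**Theorem 3** *For every $d\ge2$, there is an instance without competitors, with costs in $\{1,2\}$, $n=(d+1)2^d$, $\Delta=d+1$ and $\mu=n-1$, on which the greedy algorithm with exact evaluation pays at least $(d/2)\mathrm{OPT}$.*

**Proof** Take $2^d$ disjoint stars, each with a center of cost $2$ and $d$ leaves of cost $1$. Edges from a center to its leaves have probability $1$, and the reverse edges have probability $1/2$. The centers form a feasible set, so $\mathrm{OPT}\le2^{d+1}$.

Suppose that the seeds in a star are $j$ of its leaves. The center has density $2^{-j}(d-j+1)/2$, and any remaining leaf has density $2^{-j}(d-j+2)/2$. A remaining leaf therefore beats its own center, and also the center of any star with $j=d$. So only leaves are chosen while any remain.

The expected number of unreached nodes in the star is $2^{-j}(d-j+1)$. This equals $2^{-d}$ for $j=d$ and is larger for $j<d$. Hence the threshold is met only after all $d2^d$ leaves have been bought. □

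On these instances the greedy ratio is $\Omega(\log n)$, while Theorem 2 gives $O(\log\log n)$ with no shortfall.

### B. Hardness of Approximation

**Theorem 4** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider unit costs, no competitors and $\mu\le n-1$, and allow a shortfall of $1/2$. There is a constant $C$ such that, for infinitely many fixed $\Delta$, no randomized polynomial-time algorithm has ratio $\ln\Delta-C\ln\ln\Delta$. For unrestricted $\Delta$ and fixed $\delta>0$, none has ratio $(1-\delta)\ln\Delta+O(\log\log n)$.*

**Proof** Set cover is NP-hard to approximate within $\ln b-O(\ln\ln b)$ when the sets have size at most a constant $b$ [23]. It is also NP-hard to approximate within $(1-\delta)\ln b$, for every fixed $\delta>0$, when $b$ is the instance size [24].

In either case, put $t=\lceil\ln b\rceil$. Create one node for each set and $t$ nodes for each element, with edges of probability $1$ from each set to the copies of its elements. Let $\mu$ be the number of element nodes, and take $\Delta=tb+1$. Influence is integral, so the shortfall is immaterial.

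Every cover is feasible. Conversely, in a feasible $Q$, each element node can be replaced by a set containing it. At most $|Q|/t$ elements are then uncovered, so a cover of size at most $(1+1/t)|Q|$ is obtained. Both claims follow. □

In particular, the coefficient of $\ln\Delta$ in Corollary 1(1) is optimal. The next result shows that the competitor term in $\Gamma$ cannot simply be dropped. The reduction follows the usual passage from label cover to its minimization form [25], with the competitor acting as a deadline.

**Theorem 5** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $\delta'>0$ such that, for infinitely many fixed $\Delta$, no randomized polynomial-time algorithm finds $Q$ with $\sigma(Q)\ge\mu-1$ and $c(Q)\le\Delta^{\delta'}\mathrm{OPT}+2c_{\max}$ on all instances with one competitor, arbitrary costs and reach at most $\Delta$.*

**Proof** Parallel repetition [26] of the clause–variable game for 3SAT-5 [27], made regular by copying vertices, gives the following for some $\delta>0$ and every fixed $t\ge1$. An instance is a $15^t$-regular bipartite graph with $\nu$ vertices and $m=15^t\nu/2$ edges, called constraints. Each vertex has at most $b=7^t$ labels, and each constraint accepts exactly $b$ pairs of labels. It is NP-hard to decide whether some labeling satisfies all constraints, or every labeling satisfies at most a $2^{-\delta t}$ fraction.

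Put $\beta=2^{-b-2}$ and $\kappa=2^{\delta t/2}/17$. In the following network, every path has private interior nodes and edges of probability $1$.

- Each label of each vertex is a *label node*. A private *cheap node* is joined to it by a path of length $7$.
- Each constraint has a target $u$, and a private node of $I_1$ is joined to $u$ by a path of length $6$.
- Each accepted pair of this constraint, with label nodes $i$ and $j$, has a gadget with nodes $y,y'$ and a cheap node $z$. The edges $(y,y')$ and $(y',u)$ have probability $1-\beta$. There are also paths from $i$ to $y$, from $z$ to $y$, from $j$ to $y'$, and from $y'$ to $u$, of lengths $1,3,4$ and $3$, respectively.

All reaches are at most some $\Delta=2^{O(t)}$. Label nodes cost $1$, and the cheap nodes have equal costs summing to $\nu$. Every other node costs $C=\lceil8\kappa\Delta\beta^{-b}\rceil$. Let $\mu=n-6m-m\beta^b/8$.

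Consider a seed set consisting of label nodes and cheap nodes. Through a gadget, $i$ reaches $u$ before time $6$ exactly when $(y,y')$ is live. The node $j$ does so exactly when $(y',u)$ is live, and $z$ exactly when both are live. The other cheap nodes arrive too late, and no ties occur.

Hence a gadget fails with probability $\beta^2$ if both of its labels are seeds, and with probability at least $\beta$ otherwise. It fails with probability at most $2\beta$ if $z$ is a seed. A target is lost exactly when all of its $b$ independent gadgets fail.

Suppose that a labeling satisfies all constraints. Seed its labels and all cheap nodes, at cost $2\nu$. Each target is lost with probability at most $(2\beta)^{b-1}\beta^2=\beta^b/8$. Every other node is won, except the $6m$ nodes preceding the targets on the competitor's paths. So $\mathrm{OPT}\le2\nu$.

Conversely, suppose that $\sigma(Q)\ge\mu-1$ and $c(Q)\le\kappa\nu$. Deleting the seeds of cost $C$ loses at most $\Delta\kappa\nu/C\le m\beta^b/8$. If $m'$ constraints have no accepted pair in $Q$, then $m'\beta^b\le m\beta^b/4+1$. Thus $m'\le m/2$ for large instances.

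At most $\nu/8$ vertices have more than $8\kappa$ labels in $Q$, and they meet at most $m/4$ constraints. Choosing a random seeded label at every vertex that has one therefore satisfies an expected fraction of at least $1/(256\kappa^2)>2^{-\delta t}$.

Since $C$ is constant for fixed $t$, a guarantee of $(\kappa/4)\mathrm{OPT}+2c_{\max}$ distinguishes the two cases on large instances. Finally, $\kappa/4\ge\Delta^{\delta'}$ for a fixed $\delta'>0$ and all large $t$. □

## VII. Conclusion

In this paper, the lower bound on marginal gains is removed from the guarantee for minimum cost seed selection under the competitive independent cascade model. Up to the cost of one neighbor of the competitors, WSG pays $\ln\Gamma+O(\log\Delta)$ times the optimum however small the shortfall is, in time polynomial in $n$ and the inverse shortfall. The resulting ratio $O(\log\Delta)$ for uniform costs, or in the absence of competitors, is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

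Three questions remain. First, Theorem 5 leaves open whether a ratio polynomial in $\Delta$ is attainable for all costs and competitors. Second, for small $\Delta$ there is a constant factor between Corollary 1 and Theorem 4. Third, a practical implementation would need far fewer samples than are used here.

## Appendix

**Proof of Lemma 2** If $c^*$ is the largest cost in $Q^*$, then $c^*\le\mathrm{OPT}\le nc^*$. This gives the required $B_0$.

Work first in the original costs, and start from $S^*=Q^*$. Let $v\in U$ have the largest density $y$ at $S^*$. Stop if $y\le\xi/B_0$, or if $c(S^*\setminus Q^*)+c(v)>B_0/2$. Otherwise add $v$ and repeat. At the end, $S^*\subseteq U$ and $c(S^*)\le B_0$. Let $T$ be any set with $\sigma(T)\le\mu-\xi/2$.

If $y\le\xi/B_0$, take $\lambda=\xi/B_0$. Since $\sigma(Q^*\mid T)\ge\xi/2$ and $c(Q^*)\le B_0/2$, some node of $Q^*$ has density at least $\lambda$ at $T$.

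Otherwise, choose $t\in[0,1)$ with $c(S^*\setminus Q^*)+tc(v)=B_0/2$. Every added node had density at least $y$, so

$$\mu+yB_0/2\le(1-t)\sigma(S^*)+t\sigma(S^*+v)\le\sigma(T)+\sum_{s\in S^*}\sigma(s\mid T)+t\sigma(v\mid T).$$

The first inequality gives $y\le2n/B_0$, so some enumerated $\lambda$ lies in $[y,2y]$. Since $c(S^*)+tc(v)\le B_0$, some node of $U$ has density at least $y/2\ge\lambda/4$ at $T$.

After rescaling, part 3 holds in both cases, and $\sigma(v\mid S^*)\le c(v)$ for all $v\in U$.

A node of $H\setminus S^*$ gains at least $1$. A node $w\in N\setminus S^*$ gains at least $q_w/2$, because $x_w(S^*)\le1/2$ on $\mathcal E_w$. Hence the last two sets in the definition of $F$ lie in $S^*$. The first costs at most $B$, which proves part 1.

Finally, let $S=S^*\setminus F$. Then $S\subseteq P$, and for $v\in P\subseteq U$,

$$a_v(S)\le\Pr\{H\cup S^*\not\leadsto v\}\le\sigma(v\mid S^*)\le c(v).\qquad\square$$

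**Proof of Lemma 3** Suppose that $v$ is added to the current set $T$, and let $y=\hat a_v(T)/c(v)>4$. Then $a_s(T)\le yc(s)$ for all $s\in S$. By Eqs. (5), (7) and (8),

$$(y-1)c(v)\le a_v(T)\le a_v(S)+\sum_{s\in S}p(s,v)a_s(T)\le c(v)+y\sum_{s\in S}p(s,v)c(s).$$

Hence $c(v)\le2\sum_{s\in S}p(s,v)c(s)$. No node is added twice, since $\hat a_v(T)\le\zeta$ for $v\in T$. Summing over the added nodes gives $c(T)\le2\Delta B$. The second claim follows from the stopping rule. □

**Proof of Lemma 4** Call a set *connected* if it lies in one strongly connected component of $g$. We show by induction that every cluster $X$ has $|X|\le2\Delta$ and fails to be connected with probability at most $4\tau(|X|-1)$.

Suppose that $X$ and $Y$ are merged. Their union is connected whenever both are connected, $X\leadsto Y$ and $Y\leadsto X$. Its failure probability is thus at most

$$4\tau(|X|-1)+4\tau(|Y|-1)+4\tau=4\tau(|X\cup Y|-1)\le1/2.$$

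Every node of $X\cup Y$ then has reach at least $|X\cup Y|/2$, so $|X\cup Y|\le2\Delta$. This completes the induction. Since $\zeta\le\tau$, distinct final clusters satisfy

$$\max\{f(X,Y),f(Y,X)\}\ge\tau.\tag{10}$$

Now fix $X$ and $v\in X$, and let $D=\{u:f(X,\{u\})<\tau\}$. The cluster $X$ is connected with probability at least $3/4$. So $p(v,u)\ge3/4-\tau\ge1/2$ for $u\in D$, and hence $|D|\le2\Delta$.

Assume $a_v(T')>\Lambda c(v)$, since otherwise there is nothing to prove. Put $t_s=1-a_v(T'+s)/a_v(T')$. By Eq. (6),

$$\prod_{s\in S}(1-t_s)\le\frac{a_v(S)}{a_v(T')}<\frac1\Lambda.$$

For $s\in S\cap X$, we have $t_s=0$. If $s\in S\cap D$ lies in another cluster $Y$, then $f(X,Y)<\tau$. Eqs. (4) and (10) then give $1-t_s\ge f(\{s\},\{v\})\ge f(Y,X)\ge\tau$. It follows that $\prod_{s\in S\setminus D}(1-t_s)<1/2$, and so $\sum_{s\in S\setminus D}t_s>1/2$.

For $s\notin D$, Eq. (4) and $T\subseteq T'\cup X$ give $\tau a_s(T')\le a_s(T'\cup X)\le a_s(T)$. By Eq. (5),

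$$t_s\,a_v(T')\le p(s,v)a_s(T')\le p(s,v)a_s(T)/\tau.$$

Summing over $s\in S\setminus D$ and using $2/\tau=64\Delta$ proves the lemma. □

**Proof of Lemma 5** If $\Delta>L$, then $T=\emptyset$, and Eq. (8) gives $\ell_s(T)\le L\le K$. Assume now that $\Delta\le L$. The bound $c(T)\le4B$ is the stopping rule. For the current set $T$ during pruning, define

$$\Phi(T)=\Lambda B+\sum_{s\in S}a_s(T).$$

By Lemma 3, initially $\Phi\le(\Lambda+4)B$, and $c(T)\le2\Delta B$ throughout.

Suppose that $c(T)>4B$. Call a cluster $X$ *wasteful* if $c(S\cap X)<c(T\cap X)/2$. The other clusters contain at most $2B<c(T)/2$ of the cost of $T$. So the swaps $X'=S\cap X$ in the wasteful clusters have total saving at least $c(T)/4$. By Lemma 4 and Eqs. (7) and (8), their total damage is at most

$$(\Lambda+1)c(T)+64\Delta^2\sum_{s\in S}a_s(T)\le64\Delta^2\Phi(T).$$

The selected swap therefore has a ratio of damage to saving of at most $256\Delta^2\Phi(T)/c(T)$.

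For any swap, $T\subseteq T'\cup(T\cap X)$, so Eq. (5) gives $a_s(T')-a_s(T)\le\sum_{v\in T\cap X}p(v,s)a_v(T')$. Thus $\Phi$ increases by at most $\Delta$ times the damage, and

$$\Phi(T')\le\Phi(T)\exp\left(256\Delta^3\,\frac{c(T)-c(T')}{c(T)}\right).$$

The fraction is at most $1$ for the last swap, and at most $\ln(c(T)/c(T'))$ for each earlier one. These fractions sum to at most $1+\ln(\Delta/2)\le\Delta/2$. Since $\ln(\Lambda+4)\le\ln4+2\Delta\ln(32\Delta)\le2\Delta^4$, the final set has $\Phi(T)\le Be^{130\Delta^4}$.

Finally, apply $\ln_+z\le A+ze^{-A}$ with $A=130\Delta^4$. This gives $\sum_{s\in S}c(s)\ell_s(T)\le(A+1)B\le KB$. □

**Proof of Lemma 6** Each round adds cost at most $B\ln K+B$ to $T$, which gives the cost bound. For $v\in P$ and any $Z$, we claim that

$$\ell_v(Z)\le\sum_{s\in S}\big(\ell_v(Z)-\ell_v(Z+s)\big).\tag{11}$$

This is clear if $\ell_v(Z)=0$ or some $\ell_v(Z+s)=0$. Otherwise, by Eq. (6), the right side is at least $\ln(a_v(Z)/a_v(Z\cup S))\ge\ln(a_v(Z)/c(v))$. This proves the claim.

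Fix a round and write $\ell_\pi=\sum_v\pi_v\ell_v$. By Eq. (11), some available node decreases $\ell_\pi(Z)$ by at least $\ell_\pi(Z)/B$ per unit of cost. Since $\ln_+$ is $1$-Lipschitz, $0\le\hat\ell_v-\ell_v\le\zeta n/\xi\le1/(2n)$. So decreases per unit of cost are estimated within $1/(2B)$, and the selected node $u$ satisfies

$$\ell_\pi(Z+u)-1\le(1-c(u)/B)\,(\ell_\pi(Z)-1).$$

Here $0\le1-c(u)/B\le e^{-c(u)/B}$. The round thus ends with $\ell_\pi(Z)\le1+\ell_\pi(T)/K$. This also holds if it ends with $Z=P$, where $\ell_\pi(Z)=0$.

Put $h_v=\hat\ell_v(Z)-\hat\ell_v(T)/K$. Then $|h_v|\le L+1$ and $\sum_v\pi_vh_v\le2$. Since $e^{\theta h_v}\le1+\theta h_v+\theta$, each round multiplies the total weight by at most $1+3\theta$. Every final weight is therefore at most $ne^{3\theta J}$, so the average of each $h_v$ over the rounds is at most $4$.

The average of $\ell_v(Z)$ is then at most $5+\ell_v(T)/K$. Multiply by $c(v)$, sum over $S$, and apply Lemma 5. The average of $\sum_{s\in S}c(s)\ell_s(Z)$ is at most $6B$, so some round attains this bound. □

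**Proof of Lemma 7** Let $Q_0=F\cup Z$. Whenever $\hat\sigma(Q)<\mu-3\xi/4$, we have $\sigma(Q)<\mu-\xi/2$, and Lemma 2 supplies a node of density at least $1/4$. Hence a set is recorded.

Let $v_1,\dots,v_h$ be the added nodes, where we may assume $h\ge1$, and let $Q_i=Q_{i-1}+v_i$. Put $\gamma_i=\sigma(v_i\mid Q_{i-1})$, and let $y_i$ be the largest true density in $U$ at $Q_{i-1}$. Then $y_1\ge\dots\ge y_h\ge1/4$.

By Eqs. (7) and (8), densities are estimated within $\xi/(64n)$. Thus

$$\gamma_i/c(v_i)\ge y_i-\xi/(32n)\ge1/8.$$

This gives $\sum_ic(v_i)\le8n$ and $c(v_i)\le\gamma_i/y_i+\xi c(v_i)/(8n)$. Since $\xi\le B$,

$$\sum_{i<h}c(v_i)\le B+\int_{y_h}^\infty\frac{W(y)}{y^2}\,dy,\qquad\text{where }W(y)=\sum_{i<h:\ y_i\le y}\gamma_i.\tag{12}$$

For $y\ge y_h$, let $j$ be the first index with $y_j\le y$. As $\sigma(Q_{h-1})<\mu$ and $Q^*\subseteq U$,

$$W(y)\le\sigma(Q^*\mid Q_{j-1})\le y\,\mathrm{OPT}.\tag{13}$$

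For large $y$, the warm start gives a better bound. Let $Y\subseteq Q^*\setminus F$, and consider a sample graph and a node $u\notin H$ with $x_u(Q_0\cup Y)>x_u(Q_0)$. The increase is at most $1$, and we have $Y\leadsto u$ and $x_u(Q_0)<1$. There are two cases.

- If $H\not\leadsto u$, then also $Q_0\not\leadsto u$. By Eq. (5), this case has probability at most $\sum_{s\in Y}p(s,u)a_s(Z)$.
- If $H\leadsto u$, let $w$ be the second node on a shortest path from $H$ to $u$. Then $w\in N$, the event $\mathcal E_w$ occurs, and both $w$ and $Q^*$ reach $u$. Moreover $w\notin Q_0$, since otherwise $x_u(Q_0)=1$.

Summing over $u$ gives

$$\sigma(Y\mid Q_0)\le|Y\cap H|+\sum_{s\in Y}r(s)a_s(Z)+\sum_{w\in N\setminus F}q_wo(w).$$

By the definition of $F$, we have $|Y\cap H|\le c(Y)$, and $q_w\le2c(w)$ in the last sum. So the first and last terms total at most $2\Gamma\,\mathrm{OPT}$.

Take $Y=\{s\in Q^*\setminus F:r(s)a_s(Z)\le yc(s)\}$. Every other $s\in Q^*\setminus F$ gains at most $yc(s)$ at $Q_{j-1}$. By submodularity,

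$$W(y)\le2\Gamma\,\mathrm{OPT}+\sum_{s\in Q^*\setminus F}\min\{yc(s),\,r(s)a_s(Z)\}.\tag{14}$$

By Eq. (13), the range $y\le\Gamma$ contributes at most $\mathrm{OPT}\ln(4\Gamma)$ to the integral in Eq. (12). On $y\ge\Gamma$, the first term of Eq. (14) contributes at most $2\,\mathrm{OPT}$, and the term of $s$ contributes at most

$$c(s)\left(1+\ln_+\frac{r(s)a_s(Z)}{\Gamma c(s)}\right)\le c(s)\left(1+\frac{r(s)}\Gamma+\ell_s(Z)\right).$$

By Definition 1 and Lemma 6, these terms sum to at most $2\,\mathrm{OPT}+6B$. This proves the first bound.

Now let $U=V$. If $\mu>n/2$, then $|Q^*|\ge n/(2\Delta)$, so Eq. (3) gives $\Gamma\le\Delta(1+2\Delta\rho)\le3\Delta^2\rho$.

If $\mu\le n/2$, then $\sum_v\sigma(v\mid Q_{h-1})\ge n/2$, so $y_h\ge1/(2c_{\max})$. No density exceeds $\Delta/c_{\min}$, so Eq. (13) sharpens to $W(y)\le\mathrm{OPT}\min\{y,\Delta/c_{\min}\}$. The integral in Eq. (12) is then at most $(1+\ln(2\Delta\rho))\mathrm{OPT}$. The second bound follows in both cases. □

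## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003, pp. 137–146.

[2] Y. Zhu, D. Li, and Z. Zhang, "Minimum cost seed set for competitive social influence," in *Proc. INFOCOM*, 2016, pp. 1–9.

[3] W. Hong, C. Qian, and K. Tang, "Efficient minimum cost seed selection with theoretical guarantees for competitive influence maximization," *IEEE Transactions on Cybernetics*, vol. 51, 2021.

[4] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, pp. 385–393, 1982.

[5] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "Approximation analysis of influence spread in social networks," arXiv:1008.2005, 2010.

[6] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang, "Minimizing seed set selection with probabilistic coverage guarantee in a social network," in *Proc. KDD*, 2014, arXiv:1402.5516.

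[7] K. Han, Y. He, X. Xiao, S. Tang, J. Xu, and L. Huang, "Cost-effective seed selection in online social networks," arXiv:1711.10665, 2017.

[8] V. G. Crawford, A. Kuhnle, and M. T. Thai, "Submodular cost submodular cover with an approximate oracle," in *Proc. ICML*, 2019, arXiv:1908.00653.

[9] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, vol. 4, pp. 233–235, 1979.

[10] A. Kuhnle, T. Pan, M. A. Alim, and M. T. Thai, "Scalable bicriteria algorithms for the threshold activation problem in online social networks," in *Proc. INFOCOM*, 2017.

[11] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[12] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.

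[14] J. van den Berg and J. Kahn, "A correlation inequality for connection events in percolation," *Annals of Probability*, vol. 29, pp. 123–126, 2001.

[15] J. van den Berg, O. Häggström, and J. Kahn, "Some conditional correlation inequalities for percolation and related processes," *Random Structures & Algorithms*, vol. 29, pp. 417–435, 2006.

[16] K. Andreev, B. M. Maggs, A. Meyerson, J. Saks, and R. K. Sitaraman, "Algorithms for constructing overlay networks for live streaming," arXiv:1109.4114, 2011.

[17] G. Kortsarz and Z. Nutov, "Approximating source location and star survivable network problems," arXiv:1210.4728, 2012.

[18] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[19] M. Chrobak, C. Kenyon, and N. Young, "The reverse greedy algorithm for the metric k-median problem," *Information Processing Letters*, vol. 97, pp. 68–72, 2006.

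[20] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, pp. 119–139, 1997.

[21] R. S. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," in *Advances in Neural Information Processing Systems 30*, 2017.

[22] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 43, pp. 183–185, 1978.

[23] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. STOC*, 2001, pp. 453–461.

[24] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014, pp. 624–633.

[25] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, vol. 30, pp. 432–450, 2001.

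[26] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, pp. 763–803, 1998.

[27] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, pp. 634–652, 1998.
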